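# THE MOMENTS OF ONE ERROR SCORE DECIDE WHETHER AN N STATE MARKOV PROCESS IS A GENERAL ALL OR NONE MODEL

Claude

*Autonomous unpublished manuscript*

Steiner and Greeno characterized the absorbing Markov chains with N error states and M presolution success states that are General All or None models from every initial error state. Their conditions refer to states that cannot be observed. This paper gives an observable criterion for any single initial vector: the first N(M + 2) moments of one explicit error score must have their all-or-none values. No list of fewer than (N − 1)(M + 1) expected values can serve, so the length of the criterion is asymptotically optimal. The result follows from a theorem on arbitrary finite chains. With n₁ error states and n₀ success states, two initial vectors give the same response law if and only if n₀n₁ moments agree. For n₀ ≥ 2 this number is exactly the least possible.

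The General All or None model (G. A. N.) of Greeno and Steiner [1964] has an absorbing state $\mathcal A$, a presolution success state $\mathcal S'$, and an error state $\mathcal E$. In that order, its transition matrix is

$$\begin{bmatrix}1&0&0\\0&1-w&w\\u&(1-u)(1-v)&(1-u)v\end{bmatrix},\qquad 0\le u,v,w\le1. \tag{1}$$

Let $f_J$ be the probability that the next error comes $J$ trials after a given error. Under (1),

$$f(z)=\sum_{J\ge1}f_Jz^J=(1-u)\left[vz+\frac{(1-v)wz^2}{1-(1-w)z}\right]. \tag{2}$$

Steiner and Greeno [1969, Theorem 1] considered a chain $T$ with $N$ error states and $M$ presolution success states. They showed that $T$ obeys (1) from all initial vectors on the error states exactly when each error state has the recurrence probabilities (2) and the corresponding geometric error runs. They also observed that membership can depend on the initial vector. An experiment has just one initial vector, and it does not reveal which error state is occupied. For one vector their conditions are not necessary, and their averages over that vector are not sufficient (Example 1).

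Later work treats a single initial vector in three ways. If the hidden transition matrix is known, equivalence and weak lumpability can be decided by linear algebra [Wandell, Greeno, & Egan, 1974; Rubino & Sericola, 1991; Ito, Amari, & Kobayashi, 1992; Tzeng, 1992; Gurvits & Ledoux, 2005]. If only the numbers of states are known, one can compare all response patterns of length about $N+M$ [Gilbert, 1959; Paz, 1971]. There are exponentially many of these, and shorter patterns suffice under genericity or synchronization assumptions [Huang, Ge, Kakade, & Dahleh, 2016; Wieczyński, 2026]. Finally, patterns can be pooled into weighted statistics. The identity test of Forbes and Shpilka [2013] gives an explicit list of quasipolynomial length. Dimension counting in the manner of Heintz and Schnorr [1980] gives a nonexplicit list at least as long as the number of identifiable parameters, which is roughly $2NM$ [Fredkin, Montal, & Rice, 1985].

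Two questions are taken up here. First, how many observable expected values are needed to decide whether $T$ obeys (1), when only $N$ and $M$ are known? Second, can a shortest list be written down? We show that the number is asymptotic to $NM$ as $N,M\to\infty$, and that the moments of a single score attain it. No condition is placed on the rank, eigenvalues, or zero entries of the transition matrix.

Several ingredients are borrowed. The score uses stick-breaking weights, which Dietz, Lippitt, and Sethuraman [2023] studied with Markov labels. Moment recursions like that of Lemma 1 are known, for instance in gene expression [Herbach, 2019], and the transform in (14) is that of Cifarelli and Regazzini [1990]. Lemma 2 is a quantitative form of Lappo-Danilevsky's [1953] principle that small residues can be recovered from monodromy. Coding words by iterated integrals [Chen, 1977] and bounding zeros by a Wronskian [Bertrand & Beukers, 1985] are classical. We also recall, but have not been able to consult, a 2026 OpenAI preprint that uses these last two devices to give an identity test of polynomial size for noncommutative formulas. No priority is claimed for that strategy, or for the mere existence of a polynomial list. Our contribution is the moment criterion, valid for all finite chains, and the sharp count.

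## Analysis of All-or-None Membership for a Single Initial Vector

### Recurrence Analysis

Let $T$ have error states $E_1,\dots,E_N$, presolution success states $S_1,\dots,S_M$, and a closed class of learned states. Merging the learned states into one state $L$ does not affect the responses. Let $Q$ be the resulting transition matrix. The response $\xi_t$ on trial $t$ is 1 for an error and 0 for a success. Write $\xi(i)$ for the response in state $i$, $\Xi$ for the diagonal matrix of these responses, and $\mathbf 1$ for a column of ones.

Let $p$ be an initial vector on the error states. We say that $T$ *obeys* (1) *from* $p$ if its response sequence has the same law as that of (1) started in $\mathcal E$. A *statistic* is a bounded measurable function of the response sequence.

**Definition 1.** Fix $\theta>0$. Let $B_1,B_2,\dots$ be independent of each other and of the chain, with $P(B_t\le b)=b^\theta$ on $[0,1]$. The *error score* is

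$$W=\sum_{t\ge1}B_1\cdots B_{t-1}(1-B_t)\,\xi_t. \tag{3}$$

Its moments are $\mu_k=\mathrm E\,W^k$. We put $z_k=\theta/(k+\theta)$.

The weights in (3) sum to one almost surely, so $W$ is a weighted proportion of errors. Each $\mu_k$ is the expected value of the statistic $\mathrm E(W^k\mid\xi_1,\xi_2,\dots)$, which the last section shows how to compute.

Let $F_J$ be the $N\times N$ matrix whose $(i,j)$ entry is the probability, starting from $E_i$, that the next error comes $J$ trials later and in state $E_j$. Put $F(z)=\sum_JF_Jz^J$.

**Lemma 1.** *For any finite chain with numerical responses, and any function $\varphi$ continuously differentiable on an interval containing the responses,*

$$\mathrm E_i\big[(W-\xi(i))\varphi'(W)+\theta\varphi(W)\big]=\theta\sum_jQ_{ij}\,\mathrm E_j\varphi(W). \tag{4}$$

*In particular, the columns $\mathbf m_k=(\mathrm E_iW^k)_i$ satisfy*

$$\big((k+\theta)I-\theta Q\big)\mathbf m_k=k\,\Xi\,\mathbf m_{k-1},\qquad \mathbf m_0=\mathbf 1. \tag{5}$$

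*For $T$ started from $p$,*

$$\mu_k=\Big[\prod_{j=1}^k(1-z_j)\Big]\;p\,(I-F(z_k))^{-1}\cdots(I-F(z_1))^{-1}\mathbf 1. \tag{6}$$

**Proof.** Start in state $i$ and put $c=\xi(i)$. Then $W=c+B_1(W'-c)$, where $W'$ is the score computed from trial 2 onward. Given $W'$, the expression on the left of (4) has mean

$$\theta\int_0^1\frac{d}{db}\Big[b^\theta\varphi\big(c+b(W'-c)\big)\Big]\,db=\theta\varphi(W').$$

The Markov property gives (4), and $\varphi(t)=t^k$ gives (5).

By (5), $\mathbf m_k=(1-z_k)(I-z_kQ)^{-1}\Xi\,\mathbf m_{k-1}$. For $T$, the matrix $\Xi$ is the projection onto the error states. Splitting paths at their successive errors shows that the error-to-error block of $(I-zQ)^{-1}$ is $\sum_{j\ge0}F(z)^j=(I-F(z))^{-1}$. This yields (6). ∎

**Theorem 1.** *Let $0<\theta\le1/25$. Let $T$ have $N$ error states and $M$ presolution success states, and let $p$ be any initial vector on the error states. Then $T$ obeys* (1) *from $p$, with parameters $u,v,w$, if and only if*

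$$\mu_k=\prod_{j=1}^k\frac{1-z_j}{1-f(z_j)},\qquad k=1,\dots,N(M+2). \tag{7}$$

**Proof.** By (6) with one error state, the right side of (7) is the $k$th moment under (1). Hence (7) is necessary.

For sufficiency, place $T$ and (1) side by side and identify $L$ with $\mathcal A$. The combined chain has $n_1=N+1$ error states and $n_0=M+2$ success states. Its two initial vectors, $p$ and the unit mass at $\mathcal E$, are both carried by error states. By (7), they give the same first $n_0(n_1-1)$ moments. Theorem 3(B), which is proved independently in the next section, shows that they give the same response law. ∎

The theorem of Steiner and Greeno is a consequence. Their recurrence condition says that $F(z)\mathbf 1=f(z)\mathbf 1$, and then (6) reduces to (7) for every $p$. Their condition on error runs is not needed. The converse follows by starting in each $E_i$.

We next show that no other choice of statistics is substantially shorter.

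**Theorem 2.** *Let $N\ge2$, $M\ge1$, and $0<u,v,w<1$. Given fewer than $(N-1)(M+1)$ statistics, there is an absorbing chain with $N$ error states and $M$ presolution success states that has the following property. Started in $E_1$, it gives each statistic the same expected value as* (1)*, but it does not obey* (1) *for any parameter values.*

**Proof.** Read $S_0$ as $E_N$. For $1\le j<M$, let $S_j$ move to $S_{j-1}$. Let $S_M$ move to $S_{M-1}$ with probability $w$ and otherwise stay. Call the following the *standard row* for $E_i$.

| Destination | Probability |
|---|---|
| $L$ | $u$ |
| $E_{\min(i+1,N)}$ | $(1-u)v$ |
| $S_j,\ 1\le j<M$ | $(1-u)(1-v)w(1-w)^{j-1}$ |
| $S_M$ | $(1-u)(1-v)(1-w)^{M-1}$ |

This row gives the recurrence probabilities (2). Give $E_N$ the standard row. Give each of $E_1,\dots,E_{N-1}$ an arbitrary positive row on its $M+2$ destinations. The chain always obeys (1) from $E_N$. It also obeys (1) from $E_1$ when every row is standard.

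Starting from $E_1$, either the first $N$ responses are errors, or the first error run has a length $i<N$ and leads to one of $L,S_1,\dots,S_M$. These are $(N-1)(M+1)+1$ disjoint events. They can be recognized from the responses, because the success run that follows is infinite for $L$, has length $j$ for $S_j$ with $j<M$, and has finite length at least $M$ for $S_M$.

Given any one of these events, the response law does not depend on the free rows. Moreover, every positive probability vector on the events can be produced, by taking the free rows to be its successive conditional probabilities.

The expected values of the statistics and the total mass are linear functions of this probability vector. There are fewer such functions than events, so some nonzero perturbation leaves them all unchanged. Add a small multiple of it to the vector given by the standard rows. The resulting chain has the required expected values and a different response law.

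After $N$ initial errors, this chain continues according to (1) with parameters $u,v,w$. Every model of the form (1) starts afresh at each error. If the chain obeyed (1) with any parameters, its law would therefore be the original one, which it is not. ∎

**Example 1.** Take two error states and one success state. Give $E_i$ the last row of (1) with $u_i$ in place of $u$, where $u_1\ne u_2$. Give the success state the second row, with $w>0$. Let every transition into an error choose $E_i$ with probability $p_i>0$. The chain obeys (1) from $p$, with $u=p_1u_1+p_2u_2$, although its error states have different recurrence probabilities.

In the other direction, take the chain of Theorem 2 with $N=3$, $M=1$, and standard rows. Move some probability in the row of $E_2$ from $L$ to $S_1$. The recurrence and error run probabilities from $E_1$ are unchanged, but the chain no longer obeys (1) from $E_1$.

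Theorems 1 and 2 place the least number of expected values that characterize (1), for interior parameter values, between $(N-1)(M+1)$ and $N(M+2)$. It remains to prove the result on which Theorem 1 rests.

### Matrix Analysis

In this section $Q$ is any $n\times n$ stochastic matrix, and the responses may take the values $0,1,\dots,s-1$, with $s\ge2$. Let $n_c\ge1$ be the number of states with response $c$. Let $P_c$ be $Q$ with the rows of all other states replaced by zero. The probability of the initial responses $c_1,\dots,c_k$ is then $pP_{c_1}\cdots P_{c_k}\mathbf 1$.

We study the differential system

$$g'(y)=A(y)g(y),\qquad A(y)=-\theta(yI-\Xi)^{-1}Q=-\theta\sum_c\frac{P_c}{y-c}, \tag{8}$$

for a complex column $g$. Fix a point $y_0$ other than $0,\dots,s-1$. For each $c$, fix a piecewise smooth loop $\Gamma_c$ based at $y_0$ that avoids these points, winds once around $c$, and has winding number zero around the others. Put

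$$\sigma(y)=\max_c|y-c|^{-1},\qquad \Lambda=\max_c\int_{\Gamma_c}\sigma(y)\,|dy|.$$

Continuing a solution of (8) along $\Gamma_c$ multiplies its value at $y_0$ by a matrix $\Phi_c$.

**Definition 2.** A number $0<\theta<1$ is *admissible* if

$$s\sum_{k\ge2}(2k-1)\frac{(\theta\Lambda)^k}{k!}<2\pi\theta. \tag{9}$$

All sufficiently small $\theta$ are admissible, and the condition involves neither $Q$ nor $n$. For binary responses, take $y_0=1/2$ and the circles of radius $1/2$ about 0 and 1. Then $\Lambda=2\pi$. If $\theta\le1/25$, then $t=2\pi\theta<0.26$, and

$$\sum_{k\ge2}(2k-1)\frac{t^{k-1}}{k!}\le\frac{3t}2+\frac{t^2}{1-t}<\frac12 .$$

Thus every $0<\theta\le1/25$ is admissible for binary responses.

**Lemma 2.** *Let $\theta$ be admissible. A subspace $U\subseteq\mathbb C^n$ that is invariant under every $\Phi_c$ is invariant under every $P_c$.*

**Proof.** Use the maximum norm on $\mathbb C^n$. Define a seminorm on matrices by

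$$\ell(X)=\max\{\operatorname{dist}(Xg,U):g\in U,\ \|g\|\le1\}.$$

It vanishes exactly on the matrices that preserve $U$. For any vector $g$, a nearest point of $U$ has norm at most $2\|g\|$. Therefore

$$\operatorname{dist}(Xg,U)\le\|X\|\operatorname{dist}(g,U)+2\ell(X)\|g\|,$$

and so $\ell(XY)\le\|X\|\,\ell(Y)+2\ell(X)\|Y\|$.

Put $\lambda=\max_c\ell(P_c)$. The two expressions for $A$ in (8) give $\|A(y)\|\le\theta\sigma(y)$ and $\ell(A(y))\le s\lambda\theta\sigma(y)$. By induction on $k$,

$$\ell\big(A(y_k)\cdots A(y_1)\big)\le(2k-1)\,s\lambda\,\theta^k\sigma(y_1)\cdots\sigma(y_k). \tag{10}$$

Picard iteration along $\Gamma_c$ gives the absolutely convergent series

$$\Phi_c=I-2\pi\sqrt{-1}\,\theta P_c+\sum_{k\ge2}\int A(y_k)\cdots A(y_1)\,dy_1\cdots dy_k,$$

where $y_1,\dots,y_k$ occur in that order along the loop. By (10), the $k$th integral has seminorm at most $(2k-1)s\lambda(\theta\Lambda)^k/k!$. Choose $c$ with $\ell(P_c)=\lambda$. Since $\ell(\Phi_c)=\ell(I)=0$,

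$$2\pi\theta\lambda\le s\lambda\sum_{k\ge2}(2k-1)\frac{(\theta\Lambda)^k}{k!}.$$

By (9), $\lambda=0$. ∎

Now fix a nonzero row vector $x$. Let $Z$ be the space of columns annihilated by all the rows $xP_{c_1}\cdots P_{c_k}$, $k\ge0$. Let $V=\mathbb C^n/Z$ and $r=\dim V$, so that $1\le r\le n$. Define rational row vectors by

$$x_0=x,\qquad x_{k+1}=x_k'+x_kA.$$

Induction on $k$ gives three facts.

(i) Each $x_k(y)$ annihilates $Z$.

(ii) The finite poles of $x_k$ are among $0,\dots,s-1$ and have order at most $k$. At infinity, $x_k(y)=O(|y|^{-k})$.

(iii) For every solution $g$ of (8), $(xg)^{(k)}=x_kg$.

Fix a determinant form $\det_V$ on $V$. By (i), there is a rational function $D$ such that, for all columns $g_1,\dots,g_r$,

$$\det\big[x_k(y)g_j\big]_{0\le k<r,\ 1\le j\le r}=D(y)\,{\det}_V(g_1,\dots,g_r). \tag{11}$$

By (ii), its finite poles are among $0,\dots,s-1$. Write $a_+=\max(a,0)$.

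**Lemma 3.** *Let $\theta$ be admissible. Then $D$ is not identically zero, and its pole at $c$ has order at most*

$$\sum_{j=1}^{n_c}(r-j)_+. \tag{12}$$

*If $xP_c=0$, the order is at most $\sum_{j=1}^{n_c}(r-1-j)_+$.*

**Proof.** Let $U$ consist of the values $g(y_0)$ of those solutions for which $xg$ vanishes identically near $y_0$. Analytic continuation preserves this identity, so $U$ is invariant under every $\Phi_c$. By Lemma 2 it is invariant under every $P_c$. Since $x$ annihilates $U$, we have $U\subseteq Z$.

Choose solutions $g_1,\dots,g_r$ whose values at $y_0$ give a basis of $V$. Because $U\subseteq Z$, the analytic functions $xg_1,\dots,xg_r$ are linearly independent. Their Wronskian is therefore not identically zero. By (iii), this Wronskian is the left side of (11). Hence $D\not\equiv0$.

Next fix $c$, and write $A(y)=-\theta P_c/(y-c)+\sum_{j\ge0}A_j(y-c)^j$. A series $\sum_kb_k(y-c)^k$ solves (8) formally if

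$$P_cb_0=0,\qquad (kI+\theta P_c)b_k=\sum_{j<k}A_jb_{k-1-j}\quad(k\ge1).$$

Since $\|\theta P_c\|<1$, these equations can be solved for every $b_0\in\ker P_c$. A formal power series solution at a simple pole of a linear system converges [Coddington & Levinson, 1955, Chapter 4]. Thus every vector of $\ker P_c$ is the value at $c$ of a solution holomorphic there.

The rank of $P_c$ is at most $n_c$, so the image of $\ker P_c$ in $V$ has dimension at least $(r-n_c)_+$. In (11), take $(r-n_c)_+$ of the $g_j$ to be holomorphic solutions and the other $\min(r,n_c)$ to be constant, in such a way that their values at $c$ give a basis of $V$. The factor $\det_V$ is then holomorphic and nonzero at $c$.

By (iii), the columns on the left of (11) that come from solutions have no pole. By (ii), the other columns have poles of order at most $k$ in row $k$. In each term of the determinant, these other columns use distinct rows among $0,\dots,r-1$. This proves (12).

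If $xP_c=0$, then $x_1=xA$ has no pole at $c$. The pole of $x_k$ there has order at most $(k-1)_+$, and the same count gives the last assertion. ∎

**Theorem 3.** *Let $\theta$ be admissible, and let $p$ and $p'$ be two initial vectors for $Q$.*

(A) *They give the same response law if and only if they give the same moments $\mu_1,\dots,\mu_K$, where*

$$K=\sum_{c<d}n_cn_d. \tag{13}$$

*For binary responses, $K=n_0n_1$.*

(B) *If the responses are binary and both vectors are carried by the error states, the same holds with $K=n_0(n_1-1)$.*

**Proof.** Equal laws give equal moments. Suppose that the first $K$ moments agree but the laws differ. Put $x=p-p'$. Then $x\mathbf m_k=0$ for $0\le k\le K$, while $\mathbf 1\notin Z$.

For real $y>s-1$, define

$$G(y)=\big(\mathrm E_i(y-W)^{-\theta}\big)_i=\sum_{k\ge0}\frac{\theta(\theta+1)\cdots(\theta+k-1)}{k!}\,\mathbf m_k\,y^{-\theta-k}. \tag{14}$$

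With $\varphi(t)=(y-t)^{-\theta}$, we have $(t-c)\varphi'(t)+\theta\varphi(t)=\theta(y-c)(y-t)^{-\theta-1}$. So (4) reads $-(yI-\Xi)G'=\theta QG$, which says that $G$ solves (8). By (iii) and termwise differentiation of (14),

$$x_k(y)\,y^\theta G(y)=O(y^{-K-1-k}),\qquad y\to+\infty.$$

Also $y^\theta G(y)\to\mathbf 1$. In (11), take $g_1=y^\theta G(y)$, and take constant columns $g_2,\dots,g_r$ that complete $\mathbf 1$ to a basis of $V$. The factor $\det_V$ has a nonzero limit. Row $k$ on the left is $O(y^{-k})$, and the first column carries a further factor $y^{-K-1}$. Hence

$$D(y)=O\big(y^{-K-1-r(r-1)/2}\big). \tag{15}$$

The order of vanishing at infinity of a nonzero rational function cannot exceed the sum of the orders of its finite poles. Lemma 3 and (15) therefore give

$$K+1\le H(r),\qquad H(r)=\sum_c\sum_{j=1}^{n_c}(r-j)_+-\frac{r(r-1)}2.$$

For $1\le r<n$, we have $H(r+1)-H(r)=\sum_c\min(n_c,r)-r\ge0$. It follows that

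$$K+1\le H(n)=\tfrac12\Big(n^2-\sum_cn_c^2\Big)=\sum_{c<d}n_cn_d.$$

This contradicts (13) and proves (A).

In case (B), $xP_0=0$. The last part of Lemma 3 gives $K+1\le H^*(r)$, where

$$H^*(r)=\sum_{j=1}^{n_1}(r-j)_++\sum_{j=1}^{n_0}(r-1-j)_+-\frac{r(r-1)}2.$$

For $1\le r<n$, the increment $H^*(r+1)-H^*(r)$ equals $\min(n_1,r)+\min(n_0,r-1)-r$. This is nonnegative because $n_1\ge1$ and $r<n_0+n_1$. Thus $K+1\le H^*(n)=n_0n_1-n_0$, again a contradiction. ∎

The proof of Theorem 1 is now complete. For binary responses, neither count in Theorem 3 can be lowered by even one, whatever statistics replace the moments.

**Theorem 4.** *Let $n_1\ge1$ and $n_0\ge2$. Given fewer than $n_0n_1$ statistics, there is an absorbing chain with $n_1$ error states and $n_0$ success states, together with two initial vectors that give equal expected values and different response laws. Given fewer than $n_0(n_1-1)$ statistics, both vectors can be carried by the error states.*

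**Proof.** Use the chains of Theorem 2 with $N=n_1$ and $M=n_0-1$. For the second assertion, compare the starts $E_1$ and $E_N$. The latter always gives (1), so Theorem 2 applies directly.

For the first assertion, let $p'$ be the standard row of $E_N$, and let $p$ be an arbitrary positive vector on $E_1,L,S_1,\dots,S_M$. The first error run may now also have length zero, so there are $N(M+1)+1=n_0n_1+1$ events. As before, their probabilities can be prescribed freely, and the conditional response laws are fixed. The standard probabilities reproduce the law from $p'$. The perturbation argument of Theorem 2 finishes the proof. ∎

**Example 2.** Some restriction on $\theta$ is needed in Theorem 3. Let $\theta>1/2$ and $\rho=1/(2\theta)$. On sequences $(\mu_k)_{k\ge0}$, define the triangular operators $(X\mu)_k=k\mu_k$ and $(Y\mu)_k=k(\mu_k-\mu_{k-1})$. By (5), prefixing a success or an error transforms the moments by $R_0=\theta(X+\theta)^{-1}$ or $R_1=\theta(Y+\theta)^{-1}$, respectively.

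Since $XY-YX=Y-X$,

$$(X+\theta-\tfrac12)(Y+\theta+\tfrac12)=(Y+\theta-\tfrac12)(X+\theta+\tfrac12).$$

The diagonal entries of $R_0$ and $R_1$ lie in $(0,1]$, and $\rho<1$. We may therefore invert both sides and expand, obtaining

$$\sum_{i,j\ge1}(-1)^i\rho^{i+j}\big(R_1^iR_0^j-R_0^iR_1^j\big)=0. \tag{16}$$

Choose $i,j\ge1$ with probability proportional to $\rho^{i+j}$. Let one model give $i$ errors if $i$ is even, and $i$ successes followed by $j$ errors if $i$ is odd. All later responses are successes. Let a second model interchange even and odd. Both are finite absorbing chains, and by (16) all their moments agree. Yet their probabilities of an error on trial 1 are $\rho/(1+\rho)$ and $1/(1+\rho)$.

We do not know the largest value of $\theta$, between $1/25$ and $1/2$, up to which Theorem 3 holds for all binary chains. For a given pair of different laws, however, only finitely many $\theta>0$ can fail. By (5) the moment differences are rational functions of $\theta$, and by Theorem 3 one of the first $K$ is not identically zero.

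### Application of Matrix Analysis to Pairs of Learning Models

The comparison model need not be (1), and the first response need not be an error.

**Theorem 5.** *Let $0<\theta\le1/25$. Let two absorbing models have $N$ and $N'$ error states, $M$ and $M'$ presolution success states, and arbitrary initial vectors. They have the same response law if and only if their first $(N+N')(M+M'+1)$ moments agree. If both begin with an error, $(N+N'-1)(M+M'+1)$ moments suffice.*

**Proof.** Form the union of the two chains, merge all their learned states, and apply Theorem 3. ∎

In particular, $(N+1)(M+2)$ moments decide whether $T$, from any given initial vector, agrees with (1) from any given initial vector. This includes the trials before the first error, which Steiner and Greeno [1969, Theorem 5] treated by requiring membership from all initial vectors at once.

### Application of Recurrence Analysis to Estimation and Testing

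The moments in (6) are positive. Taking successive ratios puts (7) in the equivalent form

$$\psi_k:=1+\frac k\theta\Big(1-\frac{\mu_{k-1}}{\mu_k}\Big)=(1-u)\left[v+\frac{(1-v)\theta w}{k+\theta w}\right],\qquad k=1,\dots,N(M+2). \tag{17}$$

For interior parameter values, the first three equations determine the parameters. The identity

$$\frac{\psi_1-\psi_2}{\psi_2-\psi_3}=\frac{3+\theta w}{1+\theta w}$$

gives $w$. Then $\psi_1-\psi_2$ gives $(1-u)(1-v)$, and $\psi_1$ gives $(1-u)v$. If the values so found lie in $(0,1)$, the remaining $N(M+2)-3$ equations are necessary and sufficient for membership. For the four state models considered by Steiner and Greeno, $N=1$ and $M=2$, and a single equation remains.

No random weights have to be drawn in practice. Suppose a subject's last error is on trial $\tau$. Set $a_0(t)=1$, and set $a_k(\tau+1)=0$ for $k\ge1$. Compute backward by

$$a_k(t)=\frac{k\,\xi_t\,a_{k-1}(t)+\theta\,a_k(t+1)}{k+\theta},\qquad t=\tau,\dots,1. \tag{18}$$

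This is (5) for the deterministic chain that runs through the subject's responses. Hence $a_k(1)=\mathrm E(W^k\mid\xi_1,\xi_2,\dots)$. It lies in $[0,1]$ and is unbiased for $\mu_k$.

Now let $K=N(M+2)$, and average $a_1(1),\dots,a_K(1)$ over $\nu$ independent subjects. Reject the G. A. N. if no $(u,v,w)\in[0,1]^3$ brings every prediction in (7) within

$$\sqrt{\frac{\log(2K/\alpha)}{2\nu}}$$

of its sample mean. By Hoeffding's inequality the level is at most $\alpha$. The predicted moment vectors form a compact set. By Theorem 1, the moment vector of any chain of the stated size that does not obey (1) lies outside this set. The probability of rejection therefore tends to one for every such chain as $\nu\to\infty$.

This is a statement of consistency only. A small $\theta$ puts most of the weight on early trials, so a departure that appears late may require a very large sample.
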